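# A SHARP THRESHOLD FOR THE TWO-WAY MARGINS TO DETERMINE A RANDOM BINARY CONTINGENCY TABLE

Claude

*Autonomous unpublished manuscript*

*Abstract:* A log-linear model fitted to a sparse table can be parameter redundant and still have a maximum likelihood estimate. We ask whether the fit of such a model can be tested. An exact test compares the data with the other tables that have the same sufficient margins, so at least one other table is needed. For $N$ observations of $m$ independent fair binary variables, and the model with all two-factor interactions, we prove that other tables first appear at $N=(\tfrac14+o(1))\,m\log_2m$. Below this threshold the two-way margins determine the table, with probability tending to one. For larger multiples of $m\log_2m$ we obtain the logarithm of the number of tables to first order. Uniqueness persists when arbitrary further variables are added to the $m$ fair ones, and against such alternatives the power of every similar test tends to its level. For fair variables the maximum likelihood estimate already exists when $N/m\to\infty$. There is therefore a range of sample sizes in which every parameter has a unique finite estimate but the exact test of fit is degenerate.

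## 1. Introduction

When many categorical variables are cross-classified, nearly all cells of the table are empty. Log-linear models are still fitted to such tables, often with main effects and two-factor interactions only (Vinciotti and Wit, 2026). Whether the maximum likelihood estimate (MLE) exists depends on the pattern of zeros, as described by Haberman (1973), Eriksson et al. (2006) and Fienberg and Rinaldo (2012).

Sharifi Far, Papathomas and King (2021) studied zeros through parameter redundancy. They showed that the MLE can exist although the positive cells do not identify the parameters. The remaining parameters are then fixed by what they call esoteric constraints. They left the goodness of fit of these models as a question for further research.

The usual chi-squared approximation is not available for tables this sparse. The standard alternative is an exact test, which conditions on the sufficient margins (Diaconis and Sturmfels, 1998). Its reference set is the *fibre*, the set of all tables with the observed margins. If the fibre contains only the observed table, the test has nothing to compare the data with. In that case, publishing the margins also discloses every record.

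We determine when this happens for the two-factor model on $m$ independent fair binary variables. The data carry about $Nm$ bits. Each of about $m^2/2$ margins carries at most about $\frac12\log_2N$ bits. A counting argument, as in the coin-weighing problem of Erdős and Rényi (1963), therefore rules out uniqueness beyond $\frac14m\log_2m$. Our main result is that uniqueness holds all the way up to this bound.

In matrix terms, the question is whether a random $N\times m$ sign matrix $X$ is determined by $X^{\mathsf T}X$, up to the order and signs of its rows. Odlyzko (1988) proved that the row space of $X$ typically contains no further sign vectors when $N\le m-10m/\ln m$. Kahn, Komlós and Szemerédi (1995) extended this to $N\le m-C$. Uniqueness follows in that range, but the argument stops once the rows span $\mathbb R^m$. Kueng and Tropp (2021) give an efficient reconstruction for $N$ of order $\sqrt m$; see also Luh (2026). The reconstruction attacks of Dinur and Nissim (2003) and Kasiviswanathan et al. (2010) recover one attribute when the rest of the data are known. At the other extreme, de Launey and Levin (2010) count sign matrices with orthogonal columns when $N$ is a large power of $m$. We know of no earlier uniqueness theorem for $N>m$.

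Section 1.1 gives the notation. Section 2 states the threshold and its consequences for testing. Section 3 compares it with parameter redundancy and the existence of the MLE, and Section 4 is a discussion. The proofs are in the Appendix.

### 1.1 The two-factor model for binary tables

Consider $m$ variables with levels $\pm1$. The observations $\xi_1,\dots,\xi_N\in\{\pm1\}^m$ are independent and form the rows of a matrix $X$. The table $\mathbf y$ lists the counts in the $2^m$ cells. Under Poisson sampling, all statements are conditional on the total $N$.

The two-factor model for the cell means is
$$\ln\mu_{\mathbf i}=\theta+\sum_a\theta^a i_a+\sum_{a<b}\theta^{ab}i_ai_b,\qquad \mathbf i\in\{\pm1\}^m, \tag{1.1}$$
or $\ln\boldsymbol\mu=A\boldsymbol\theta$. It has $p=1+m+\binom m2$ parameters. The sufficient statistic $A^{\mathsf T}\mathbf y$ is equivalent to the two-way margins, and also to $(N,X^{\mathsf T}\mathbf 1,X^{\mathsf T}X)$.

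Let $A_+$ consist of the rows of $A$ for the positive cells. The model is parameter redundant if the deficiency $p-\operatorname{rank}A_+$ is positive.

We write $\log$ for $\log_2$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $m\to\infty$.

## 2. The fibre of a sparse table

### 2.1 Conditional tests of fit

The fibre of $\mathbf y$ is
$$\mathcal F(\mathbf y)=\{\mathbf y'\text{ with non-negative integer entries}: A^{\mathsf T}\mathbf y'=A^{\mathsf T}\mathbf y\}.$$
By Haberman's criterion, the MLE exists if and only if some strictly positive *real* table has the observed margins. This does not imply that a second integer table has them.

**Example 1.** Let $m=4$ and $N=5$. Suppose the observations are $(1,1,1,1)$ and the four vectors with exactly one entry $+1$. Then $p=11$ and the deficiency is 6.

Spread the masses $1,\frac32,\frac32,\frac12,\frac12$ evenly over the cells with $0,1,2,3,4$ positive entries, respectively. This positive table has the observed margins, so the MLE exists. The model has five nominal degrees of freedom.

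In any integer table with these margins, each variable is positive on two of the five records, and any two of these pairs of records meet in exactly one record. Four such pairs must share a common record. Hence $\mathcal F(\mathbf y)=\{\mathbf y\}$, and every exact $p$-value equals one.

### 2.2 The threshold

The next theorem shows for how long a one-point fibre is typical.

**Theorem 1.** *Let the observations be independent and uniform on $\{\pm1\}^m$, and fix $\delta>0$.*

*(a) If $N\le(\frac14-\delta)m\log m$, then w.h.p. $\mathcal F(\mathbf y)=\{\mathbf y\}$.*

*(b) If $N/(m\log m)\to c\in(\frac14,\infty)$, then*
$$\frac{\log|\mathcal F(\mathbf y)|}{m^2\log m}\longrightarrow c-\frac14\quad\text{in probability}.$$
*Moreover, w.h.p. $|\mathcal F(\mathbf y)|>1$ whenever $N\ge(\frac14+\delta)m\log m$.*

Part (a) rests on the following statement about Gram matrices.

**Theorem 2.** *Let $X$ be uniform on $\{\pm1\}^{N\times m}$, with $N\le(\frac14-\delta)m\log m$ for a fixed $\delta>0$. Then w.h.p. every $Y\in\{\pm1\}^{N\times m}$ with $Y^{\mathsf T}Y=X^{\mathsf T}X$ has the form $PX$ for a signed permutation matrix $P$.*

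The proof has three stages.

1. We add the variables one at a time. Either the new margins have nearly the largest possible entropy, or they nearly determine the new variable once a little side information is supplied. Below the threshold the first case cannot always hold. It follows that the fibre has only $2^{o(Nm)}$ members.
2. A competing matrix that can be extended through many further random columns must be close to a signed permutation of $X$.
3. A counting argument excludes all non-trivial competitors that are close to $X$.

### 2.3 Consequences for goodness of fit

Only $m$ of the variables need to be fair and independent.

**Corollary 1.** *Take $N\le(\frac14-\delta)m\log m$ independent observations from any distribution on a finite table under which some $m$ of the variables are binary, fair and mutually independent. The other variables may be arbitrary in number, levels and dependence. Then w.h.p. no other table has the same two-way margins.*

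A possibly randomised test is *similar* of level $\alpha$ if it rejects with probability $\alpha$ under every distribution in the model. Randomised exact tests are similar. By continuity of the power function, so is every unbiased test of an unsaturated model against the saturated one.

**Corollary 2.** *In the setting of Corollary 1, consider any hierarchical model that contains all two-factor interactions. Every similar test of level $\alpha$ of this model rejects with probability $\alpha+o(1)$.*

**Example 2.** Add to $m$ fair variables the products of $m$ different pairs of them. The resulting $2m$ variables are pairwise independent, so the closest two-factor distribution in Kullback–Leibler divergence is the uniform one. The divergence is $m$ bits per observation. Nevertheless, no similar test of the two-factor model has non-trivial limiting power when $N\le(\frac14-\delta)m\log m$.

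## 3. Comparison with parameter redundancy and the existence of the MLE

The following consequence of the classical arcsine formula is enough for the comparison.

**Proposition 1.** *If the observations are independent and uniform on $\{\pm1\}^m$ and $N/m\to\infty$, then w.h.p. the MLE of (1.1) exists.*

The deficiency is always at least $p-N$. For uniform data we can therefore distinguish three cases, each holding w.h.p.

i. If $N\le m$, the model is parameter redundant, the fibre is a single table and the MLE does not exist. Indeed, some non-zero affine function vanishes on the data, and its square violates Haberman's criterion.

ii. If $N/m\to\infty$ and $N\le(\frac14-\delta)m\log m$, the MLE exists and there are $(1-o(1))p$ esoteric constraints. The non-negative real tables with the observed margins form a polytope of dimension $2^m-p$, which is the nominal number of degrees of freedom. This polytope contains exactly one integer point.

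iii. If $(\frac14+\delta)m\log m\le N<p$, the model is still parameter redundant and the MLE exists, but the fibre contains other tables.

Both established diagnostics, redundancy and existence of the MLE, give the same verdict in cases ii and iii. Neither shows whether an exact test is possible.

## 4. Discussion

For fair binary variables, the two-way margins determine the data until the counting bound makes this impossible. The uniqueness range includes sample sizes at which the model is parameter redundant and has an MLE. At those sample sizes, unique estimates and a large number of degrees of freedom are compatible with an exact test that never rejects.

The results are first-order asymptotic statements and give no useful error bounds for a particular $m$. The proof does not provide an efficient way to reconstruct the table. Corollary 2 does not cover tests that are not similar, and we do not determine the power of exact tests above the threshold.

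For $k$-way margins with fixed $k\ge3$, the same count suggests a threshold at $\frac{k-1}{2\,k!}m^{k-1}\log m$. Proving this, and treating variables that are all dependent, remain open.

## Appendix

### A.1 Preliminaries

In Sections A.1–A.5, $X$ is uniform on $\{\pm1\}^{N\times m}$, $G=X^{\mathsf T}X$, $m$ is large, and
$$L=\tfrac12\log m,\qquad N=(u+o(1))\,mL/2\quad\text{for a fixed }u\in(0,1).$$
The columns of $X$ are $x_a$. We write $X_B$ for the columns in $B$, and $X_{IB}$ for their restriction to the rows in $I$. The letter $C$ denotes absolute constants, and $e(t)=e^{2\pi it}$.

Entropy and mutual information are measured in bits. The chain rule gives
$$\sum_l I(V_l;R)\le H(R)+\sum_l I(V_l;V_1,\dots,V_{l-1}). \tag{A.1}$$

The *weight* of a vector or matrix is its number of non-zero entries. Put $h(\gamma)=\gamma\log(6/\gamma)$, which is increasing and concave on $[0,1]$. At most $2^{h(\gamma)n}$ vectors in $\{0,\pm1\}^n$ have weight at most $\gamma n$. A three-valued variable whose mode has probability $1-b$ has entropy at most $h(b)$.

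For a matrix $E$ with $n$ rows, and $x$ uniform on $\{\pm1\}^n$, put
$$\sigma(E)=-\log\max_w\Pr(E^{\mathsf T}x=w).$$
Replacing rows or columns by zeros does not increase $\sigma$. Conditioning on the coordinates of $x$ outside a row basis shows that $\operatorname{rank}E\le\sigma(E)$.

For $\mathbb F_2^d$-valued variables let $d[V;V']=H(V+V')-\frac12H(V)-\frac12H(V')$, computed with independent copies. This distance satisfies the triangle inequality. We use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao (2025, Theorem 1.8): *for any $V,V'$ there is a subspace $\Gamma$, with uniform variable $U_\Gamma$, such that $d[V;U_\Gamma]+d[V';U_\Gamma]\le11\,d[V;V']$.*

**Lemma 1.** *Let $(V,Z)$ take finitely many values, with $V\in\mathbb F_2^d$, and let $(V',Z')$ be an independent copy. Put $\Delta=H(V+V'\mid Z,Z')-H(V\mid Z)$. Some subspace $\Gamma$ satisfies*
$$H(V\bmod\Gamma\mid Z)\le24\Delta,\qquad\dim\Gamma\le H(V\mid Z)+24\Delta.$$

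*Proof.* Let $V_z$ have the law of $V$ given $Z=z$. The average of $d[V_z;V_{z'}]$ is $\Delta$, so some $z'$ has $\mathbb E_z\,d[V_z;V_{z'}]\le\Delta$. Then $d[V_{z'};V_{z'}]\le2\Delta$, and the theorem gives $\Gamma$ with $\mathbb E_z\,d[V_z;U_\Gamma]\le12\Delta$. Finally,
$$d[V_z;U_\Gamma]=H(V_z\bmod\Gamma)+\tfrac12\{\dim\Gamma-H(V_z)\}.$$
This is at least $\frac12\{\dim\Gamma-H(V_z)\}$, and also at least $\frac12H(V_z\bmod\Gamma)$. ∎

### A.2 Anti-concentration and counting

Lemmas 2 and 3 are related to the inner-product bounds of Rao and Yehudayoff (2022). Lemma 4 is a counting form of inverse Littlewood–Offord theory, in the sense of Ferber et al. (2021).

Put $K=\lceil\log N\rceil^2$. Treating $b<N^{-2}$ separately gives
$$h(b)\le3\cdot\mathbf 1\{b\ge1/K\}+\frac{3\min(1,Kb)}{\log N}+\frac1N. \tag{A.2}$$

**Lemma 2.** *Let $n\le N$ and let $q<N$ be an odd prime. Let $\mathcal A\subset\{\pm1\}^n$ have at least $2^{n-s}$ elements, and let $\omega:\mathcal A\to\mathbb C$ satisfy $|\omega|\le1$. Let $v\in\mathbb Z^n$ be a random vector adapted to a finite filtration $(\mathcal H_i)$, such that the possible values of each $v_i$ differ by less than $q$. Put $b_i=1-\max_z\Pr(v_i=z\mid\mathcal H_{i-1})$. Suppose that for every value of $v$ there is $j\in\{1,\dots,q-1\}$ with*
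$$\big|\mathbb E_{y\in\mathcal A}\,\omega(y)\,e(j\langle v,y\rangle/q)\big|\ge1/N.$$
*Then $\Phi=\sum_i\min(1,Kb_i)$ satisfies $\mathbb E\Phi\le C(s+q^2\log^3N)$.*

*Proof.* Write $\mathbb E\Phi=2d$ and assume $d\ge1$. Then $\Pr(\Phi\ge d)\ge1/N$. So there is an event $\Omega$ of probability at least $N^{-2}$ on which $\Phi\ge d$ and one fixed $j$ works. For suitable phases $\omega'(v)$, the function
$$F(y)=\mathbb E\big[\mathbf 1_\Omega\,\omega'(v)\,e(j\langle v,y\rangle/q)\big]$$
has $\mathbb E_{y\in\mathcal A}|F(y)|\ge N^{-3}$.

Put $k=Kq^2$ and take $2k$ independent copies of the process. Let $w$ be the sum of the first $k$ copies of $v$ minus the sum of the others. Hölder's inequality and expansion of the power give
$$2^{-s}N^{-6k}\le\mathbb E_{y\in\{\pm1\}^n}|F(y)|^{2k}\le\mathbb E\Big[\mathbf 1\{\text{all copies lie in }\Omega\}\prod_i|\cos(2\pi jw_i/q)|\Big].$$

Two conditionally independent samples of $v_i$ differ with probability at least $b_i$. Hence $|\mathbb E[e(2jv_i/q)\mid\mathcal H_{i-1}]|\le\exp(-4b_i/q^2)$. Let $\bar b_i$ be the mean of $b_i$ over the copies. Given the joint past,
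$$\mathbb E|\cos(2\pi jw_i/q)|\le\big(\tfrac12+\tfrac12e^{-8K\bar b_i}\big)^{1/2}\le\exp\{-\min(1,K\bar b_i)/8\}.$$
Therefore the product over $i$ of $|\cos(2\pi jw_i/q)|\exp\{\min(1,K\bar b_i)/8\}$ has mean at most one. By concavity, $\sum_i\min(1,K\bar b_i)\ge d$ when all copies lie in $\Omega$. Thus $2^{-s}N^{-6k}\le e^{-d/8}$. ∎

**Lemma 3.** *Fix $\eta>0$. W.h.p. the following holds for every $a\le m$ and every subspace $W\subset\mathbb R^a$ spanned by vectors in $\{0,\pm1\}^a$. With $X$ held fixed and $x$ uniform on $\{\pm1\}^N$,*
$$H(X_{[a]}^{\mathsf T}x\bmod W)\ge\min\{N,(a-\dim W)L\}-\eta N.$$

*Proof.* Take a prime $q$ of order $\sqrt m/\log^2m$ and a small constant $\kappa>0$. Let $\mathcal X\subset\{\pm1\}^N$ have at least $2^{\kappa N}$ elements, and let $g:\mathcal X\to\mathbb R$. Call $y\in\{\pm1\}^N$ *bad* if $\langle x,y\rangle+g(x)$ takes one value on more than a fraction $2/q$ of $\mathcal X$.

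We claim that the bad $y$ have density at most $2^{-c\kappa N}$, for an absolute $c>0$. Suppose not. By Fourier inversion modulo $q$, there are $j\ne0$ and a set $\mathcal A$ of density at least $2^{-c\kappa N}/q$ such that
$$\big|\mathbb E_{x\in\mathcal X}\,e\big(j(\langle x,y\rangle+\lfloor g(x)\rfloor)/q\big)\big|\ge1/q\quad\text{for }y\in\mathcal A.$$
Choose phases $\omega(y)$ that make these means positive, and exchange the averages. At least $|\mathcal X|/(2q)$ points $x$ then satisfy $|\mathbb E_{y\in\mathcal A}\,\omega(y)e(j\langle x,y\rangle/q)|\ge1/(2q)$. Let $v$ be uniform on these points. Lemma 2 and (A.2) give $\kappa N-\log(2q)\le H(v)\le Cc\kappa N+o(N)$, which is false for small $c$.

Now fix $a$ and $W$, and put $d=a-\dim W$. Choose $\dim W$ coordinates onto which $W$ projects bijectively, and condition on those columns. Then $X_{[a]}^{\mathsf T}x\bmod W$ is equivalent to a list of $d$ values $\langle x,x_b\rangle+g_b(x)$. Here the $g_b$ are fixed and the $x_b$ are the remaining columns.

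Expose these columns in turn. Each value refines the partition of $\{\pm1\}^N$ made by the previous ones. Say that $x$ *fails* at a step if its current class has at least $2^{\kappa N}$ elements and the new column is bad for that class. By Markov's inequality, more than a fraction $\kappa$ of all $x$ fail at a given step with conditional probability at most $2^{-c\kappa N}/\kappa$. So, except with probability $2^{-\Omega(Nm)}$, this happens at no more than $\kappa m$ steps. The mean number of failures is then at most $2\kappa m$.

A point with $f$ failures ends in a class of size at most $\max\{2^{\kappa N},2^N(2/q)^{d-f}\}$. Since $\log q=(1-o(1))L$, the entropy is at least
$$\min(N,dL)-\kappa N-2\kappa mL-o(N).$$
Choose $\kappa$ small, and sum the exceptional probabilities over at most $m3^{m^2}=2^{o(Nm)}$ pairs $(a,W)$. ∎

**Lemma 4.** *Fix $\gamma,\gamma'\in(0,1]$. Let $n\le N$, $\sqrt m\le\ell\le m$ and $s\ge m^{1/4}$. Consider the matrices $E\in\{0,\pm1\}^{n\times\ell}$ with $\sigma(E)\le s$, row weights at most $\gamma\ell$ and column weights at most $\gamma'n$. For large $m$, the logarithm of their number is at most*
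$$Cs\Big\{h(\gamma)\ell+\frac{h(\gamma')n}{\gamma L}\Big\}.$$

*Proof.* Put $r=\lceil1/\gamma\rceil$ and take a prime $q$ of order $m^{1/10}$. Let $w$ be a most likely value of $E^{\mathsf T}x$. For a set $J$ of columns put
$$\mathcal A_J=\{y\in\{\pm1\}^n:\langle E_a,y\rangle=w_a\text{ for all }a\in J\}.$$
This set has at least $2^{n-s}$ elements.

Start from $J=\emptyset$. Whenever adding at most $r$ columns divides $|\mathcal A_J|$ by more than $q/2$, add them. The process stops with $|J|\le Crs/L$. Record $J$, the columns in $J$ and their values $w_a$. The logarithm of the number of possible records is at most $Crs\{h(\gamma')n/L+1\}$.

Fix a record, and let $E$ be uniform on the matrices that produce it. It suffices to show that $H(E)\le Csh(\gamma)\ell$. Reveal $E$ row by row. Let $1-b_{ia}$ be the conditional probability of the most likely value of $E_{ia}$. The bound on row weights gives $\ell^{-1}\sum_ab_{ia}\le\gamma$.

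For any columns $a_0,\dots,a_{r-1}$ put $v=\sum_l3^lE_{a_l}$. By the stopping rule, $\langle v,y\rangle$ is constant on at least a fraction $2/q$ of $\mathcal A_J$. Fourier inversion shows that Lemma 2 applies with $\omega=1$. Since $v_i$ determines all the entries $E_{ia_l}$,
$$\mathbb E\sum_i\max_l\min(1,Kb_{ia_l})\le Cs.$$
Let $\phi_i$ be the fraction of columns with $b_{ia}\ge1/K$, and let $\psi_i=\ell^{-1}\sum_a\min(1,Kb_{ia})$. Averaging over independent uniform $a_l$ gives
$$\mathbb E\sum_i\psi_i\le Cs,\qquad\mathbb E\sum_i\min(1,r\phi_i)\le Cs.$$

By concavity, (A.2) and $rh(\gamma)\ge1$,
$$\frac1\ell\sum_ah(b_{ia})\le\min\{h(\gamma),3\phi_i\}+\frac{3\psi_i}{\log N}+\frac1N\le3h(\gamma)\min(1,r\phi_i)+\frac{3\psi_i}{\log N}+\frac1N.$$
Summing over $i$ bounds $H(E)\le\mathbb E\sum_{i,a}h(b_{ia})$ as required. ∎

**Lemma 5.** *Let $B\subset[m]$ be fixed.*

*(a) If $|B|\ge0.9m$ and $z_0\in\{0,\pm1\}^N$, the expected number of $z\in\{0,\pm1\}^N\setminus\{z_0\}$ with $X_B^{\mathsf T}z=X_B^{\mathsf T}z_0$ is $2^{-\Omega(m)}$.*

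*(b) If $|B|=\Omega(m)$ and $t=o(N)$, the expected number of non-zero $z\in\{0,\pm1,\pm2\}^N$ of weight at most $t$ with $X_B^{\mathsf T}z=0$ is $2^{-\Omega(m)}$.*

*Proof.* A vector of weight $k\ge1$ is orthogonal to a random column with probability at most $\min(\frac12,k^{-1/2})$ (Erdős, 1945). There are $2^{o(m)}$ relevant vectors of weight at most $m/\log^2m$, and each contributes at most $2^{-|B|}$. Each heavier vector contributes at most $2^{-(1-o(1))L|B|}$. In (a) there are at most $3^N$ of these, and $L|B|\ge1.8N$. In (b) there are $2^{o(N)}$, and $L|B|=\Omega(N)$. ∎

### A.3 The entropy of the fibre

The next lemma adapts the passage from $\mathbb F_2^d$ to $\mathbb Z^d$ in Green, Manners and Tao (2025).

**Lemma 6.** *For every $\eta>0$ there is a power of two $t_0$ with the following property. Let $\xi$ be a random vector in $\{\pm1\}^a$, and let $U$ be the sum of $t_0$ independent copies. There is a subgroup $\Lambda\subset\mathbb Z^a$, generated by differences of sign vectors, such that*
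$$H(\xi\bmod\Lambda)\le\eta a,\qquad H(U\bmod2\Lambda\mid U\bmod\Lambda)\ge(1-\eta)\operatorname{rank}\Lambda.$$

*Proof.* Take $t_0=2^n$ with $n$ large. Let $U_i$ be the sum of $2^i$ copies, and put $f_i(\Lambda)=H(U_i\bmod\Lambda)$. Finitely many subgroups are generated by differences of sign vectors. Among them choose a minimal $\Lambda$ with $f_n(\Lambda)\ge n^2f_0(\Lambda)$. The largest one satisfies this inequality, so $\Lambda$ exists. Also $f_0(\Lambda)\le a(n+1)/n^2\le\eta a$.

Every subgroup $\Lambda'\subsetneq\Lambda$ has $f_n(\Lambda')<n^2f_0(\Lambda')$. To see this, replace $\Lambda'$ by the subgroup generated by the differences that it contains. This preserves $f_0$ and does not decrease $f_n$, so minimality applies.

For $2\Lambda\subset\Lambda'\subset\Lambda$ put $g_i(\Lambda')=f_i(\Lambda')-f_i(\Lambda)$. If $\Lambda'\ne\Lambda$, subtraction gives $g_n(\Lambda')<n^2g_0(\Lambda')$. For nested subgroups, $H(U_i\bmod\Lambda_1\mid U_i\bmod\Lambda_2)$ is non-decreasing in $i$, as one sees by conditioning on the added summands. Hence some $i<n$ satisfies
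$$0<g_i(\Lambda')\le g_{i+1}(\Lambda')\le n^{2/n}g_i(\Lambda').$$

Apply Lemma 1 in the $\mathbb F_2$-space $\Lambda/\Lambda'$. Take $Z=U_i\bmod\Lambda$, and let $V$ be $U_i$ minus a fixed representative of $Z$, modulo $\Lambda'$. Then $\Delta\le g_{i+1}(\Lambda')-g_i(\Lambda')$. With $\kappa=24(n^{2/n}-1)<1$, we obtain $\Lambda'\subset\Lambda''\subset\Lambda$ such that
$$g_i(\Lambda'')\le\kappa g_i(\Lambda'),\qquad\log[\Lambda'':\Lambda']\le(1+\kappa)g_i(\Lambda').$$
In particular $\Lambda''\neq\Lambda'$. By the same monotonicity,
$$g_n(\Lambda')-g_n(\Lambda'')\ge g_i(\Lambda')-g_i(\Lambda'')\ge\frac{1-\kappa}{1+\kappa}\log[\Lambda'':\Lambda'].$$
Start from $2\Lambda$, repeat until $\Lambda$ is reached, and sum. This gives $g_n(2\Lambda)\ge\frac{1-\kappa}{1+\kappa}\operatorname{rank}\Lambda$, and $\kappa\to0$ as $n\to\infty$. ∎

We now show that each dimension in which the rows remain uncertain contributes almost $L$ bits to the margins of a new variable. The proof begins with the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

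**Lemma 7.** *Fix $\eta>0$ and let $a<m$. Put $M=X_{[a]}$ and $S=M^{\mathsf T}x_{a+1}$. Let $\mathcal G$ consist of $M^{\mathsf T}M$, $M^{\mathsf T}\mathbf 1$ and the first $n$ rows of $M$. For some $n=o(N)$ there is a $\mathcal G$-measurable subspace $W$, spanned by vectors in $\{0,\pm1\}^a$, such that, uniformly in $a$,*
$$H(\text{rows of }M\bmod W\mid\mathcal G)\le\eta Nm, \tag{A.3}$$
$$H(S\mid S\bmod W,\mathcal G)\ge(1-\eta)L\,\mathbb E\dim W-o(N). \tag{A.4}$$

*Proof. Step 1: choice of $n$ and $W$.* Given $\mathcal G$, the remaining rows are exchangeable. Let $\iota(t,t')$ be the mutual information, given $\mathcal G$, between the sum of $t$ of these rows and the list of $t'$ others. It equals the decrease in the conditional entropy of that sum when $n$ increases by $t'$. Its total over $n<n_*=\lceil m\sqrt{\log m}\rceil$ is therefore at most $t'm\log(t+1)$.

Take $t_0$ from Lemma 6. By Markov's inequality, some $n<n_*$ satisfies
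$$\iota(1,t_0)=o(1),\qquad\iota(t,t')\le t'\log^3m\quad\text{for all powers of two }t,t'\le m. \tag{A.5}$$
From now on all entropies are conditional on $\mathcal G$, and all rows are taken from the remaining ones.

Apply Lemma 6 to the conditional law of one row. Let $\Lambda$ be the resulting subgroup and $W$ its real span. Subadditivity gives (A.3).

Let $U$ be the sum of $t_0$ rows. By (A.5) and Pinsker's inequality, these rows are within expected total variation $o(1)$ of independent rows. Since $U$ has $2^{O(m)}$ possible values, continuity of entropy gives
$$H(U\bmod2\Lambda\mid U\bmod\Lambda)\ge(1-\eta)\mathbb E\dim W-o(m). \tag{A.6}$$

*Step 2: a long sum hides multiples of $U$.* Let $t_1$ be a power of two of order $m/\log^5m$. Write $\Sigma_t$ for a sum of $t$ rows not used in $U$, and put $\Sigma=\Sigma_{t_1}$. By (A.5), $I(U;\Sigma)=o(m)$. We claim that also
$$I(U;\Sigma+2^jU)=o(m)\quad\text{uniformly for }1\le4^j\le m/\log^7m. \tag{A.7}$$

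Put $k=t_1/2^j$ and $\alpha_i=I(U;\Sigma_{2^ik}+2^iU)$. The vector $\Sigma_k+U$ is a sum of $k/t_0+1$ exchangeable blocks, one of which is $U$. So (A.1) and (A.5) give
$$\alpha_0\le t_0m\log m/k+k\log^3m.$$
The sum that defines $\alpha_{i+1}$ splits into two sums $R,R'$ of the kind that defines $\alpha_i$. Hence
$$\alpha_{i+1}\le I(U;R)+I(U;R')+I(R;R'\mid U)\le2\alpha_i+2^{i+1}k\log^3m.$$
Thus $\alpha_j\le t_04^jm\log m/t_1+(j+1)t_1\log^3m=O(m/\log m)$, which proves (A.7).

*Step 3: the binary digits of $\Sigma$.* For a random vector $R$ put $D_j(R)=H(R\bmod2^{j+1}\Lambda\mid R\bmod2^j\Lambda)$. Conditioning on $U$ gives
$$D_j(\Sigma+2^jU)\le D_j(\Sigma)+I(U;\Sigma+2^jU).$$
Conditioning instead on $\Sigma$ and $U\bmod\Lambda$ gives
$$D_j(\Sigma+2^jU)\ge H(U\bmod2\Lambda\mid U\bmod\Lambda)-I(U;\Sigma).$$
There are $(1-o(1))L$ values of $j$ in (A.7). Summing over them and using (A.6),
$$H(\Sigma\mid\Sigma\bmod W)\ge H(\Sigma\mid\Sigma\bmod\Lambda)\ge\sum_jD_j(\Sigma)\ge(1-\eta)L\,\mathbb E\dim W-o(N).$$

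*Step 4: passing to $S$.* Condition on $x_{a+1}$, which is independent of $M$. With probability $1-o(1)$ it has at least $N/3$ entries of each sign among the remaining rows. Since $M^{\mathsf T}\mathbf 1$ is known, $S$ is equivalent to the sum of the rows with positive sign. Write this sum as $\Sigma+R$. Then
$$H(\Sigma+R\mid(\Sigma+R)\bmod W)\ge H(\Sigma\mid\Sigma\bmod W)-I(\Sigma;R).$$
Let $k'$ be a power of two of order $\log m$. Apply (A.1) to the sums of $k'$ disjoint blocks of $t_1$ rows, none of them used in $R$. By exchangeability,
$$I(\Sigma;R)\le m\log(N+1)/k'+k't_1\log^3m=o(N).$$
This proves (A.4). ∎

**Lemma 8.** *For $B\subset[m]$ let $Z_B=-\log\pi(G)$, where $\pi$ is the conditional law of $G$ given $X_B$. Then $\operatorname{Var}Z_B\le CNm^2$, for every $N$.*

*Proof.* Let $G'$, $\pi'$ and $Z'$ be the same objects with row $i$ deleted. Since $\pi(G)\ge2^{-m}\pi'(G')$, we have $Z_B-Z'\le m$. Given $X_B$ and $\xi_i$, the event $\pi'(G')\le2^{-\lambda}\pi(G'+\xi_i\xi_i^{\mathsf T})$ has probability at most $2^{-\lambda}$. Thus $\mathbb E(Z_B-Z')^2\le Cm^2$, and the Efron–Stein inequality applies. ∎

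**Proposition 2.** *For $N$ as in Section A.1, $H(X\mid G)=o(Nm)$.*

The Freiman–Ruzsa theorem was used for a related purpose, the polarisation of entropy in Reed–Muller codes, by Abbe et al. (2024).

*Proof.* Put $c=(1-u)/8$ and let $\eta$ be small in terms of $u$. For each $a$ take $\mathcal G$, $W$ and $S$ from Lemma 7. Let $\mathcal D_a$ be the event $(a-\dim W)L>N$. Lemma 3 bounds $H(S\bmod W\mid\mathcal G)$ from below. Adding (A.4) gives
$$H(S\mid X_{[a]}^{\mathsf T}X_{[a]})\ge\mathbb E\min\{N+L\dim W,\ aL\}-C\eta mL\ge aL-mL\Pr(\mathcal D_a)-C\eta mL.$$
The left sides sum over $a$ to $H(G)\le Nm=(u+o(1))m^2L/2$. Therefore $\sum_a\Pr(\mathcal D_a)\ge3cm$. Hence some $a\le(1-c)m$ has $\Pr(\mathcal D_a)\ge c$. Fix this $a$, and let $B$ be the last $\lfloor cm\rfloor$ columns.

Given $G$, revealing $\mathcal G$ and the rows of $X_{[a]}$ modulo $W$ costs at most $(\eta+o(1))Nm$ bits, by (A.3). This information determines the map $x\mapsto X_{[a]}^{\mathsf T}x\bmod W$, and $G$ gives its value at each $x_b$ with $b\in B$. Each such $x_b$ is independent of $X_{[a]}$. By Lemma 3, the remaining entropy of $\mathbf 1_{\mathcal D_a}x_b$ is at most $(\eta+o(1))N$. Thus
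$$H(\mathbf 1_{\mathcal D_a}X_B\mid G)\le3\eta Nm.$$

By Markov's inequality, with probability at least $c/2$ the event $\mathcal D_a$ holds and the observed $X_B$ has conditional probability at least $2^{-6\eta Nm/c}$ given $G$. Minus the logarithm of that conditional probability equals $N|B|+Z_B-Z_\emptyset$. By Lemma 8, its standard deviation is $o(Nm)$. Its mean therefore satisfies $H(X_B\mid G)\le(6\eta/c+o(1))Nm$.

Since $\eta$ is arbitrary, $H(X_B\mid G)=o(Nm)$. By symmetry this holds for every set of $\lfloor cm\rfloor$ columns, and a bounded number of such sets cover $[m]$. ∎

### A.4 Rigidity

For real matrices $M,M'$ of the same size, with $n$ rows, and $x$ uniform on $\{\pm1\}^n$, put
$$\rho(M,M')=\max_w\Pr\big(M^{\mathsf T}x-w\in M'^{\mathsf T}\{\pm1\}^n\big).$$
Call $M$ *$\varepsilon$-separating* if, for independent uniform $x,x'$, the expected number of $z\in\{0,\pm2\}^n$ with $M^{\mathsf T}z=M^{\mathsf T}(x+x')$ is at most $2^{\varepsilon n}$.

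**Lemma 9.** *If $M$ is $\varepsilon$-separating and $\rho(M,M')\ge2^{-\varepsilon n}$, then $\sigma(PM'-M)\le C\varepsilon^{1/6}n$ for some signed permutation matrix $P$.*

*Proof.* Put $\lambda=\varepsilon^{1/6}$. Since $\sigma\le n$, we may assume $\lambda\le1/10$.

Let $x$ be uniform on the set of density at least $2^{-\varepsilon n}$ given by the definition of $\rho$. Choose a sign vector $y=y(x)$ with $M'^{\mathsf T}y=M^{\mathsf T}x-w$, and let $(x',y')$ be an independent copy. The pair $(x,x')$ has density at most $2^{2\varepsilon n}$ with respect to the uniform law. Under the uniform law, $x+x'$ and $x-x'$ have the same distribution. Separation and Jensen's inequality therefore give
$$H(x+x'\mid y+y')\le3\varepsilon n,\qquad H(x-x'\mid y-y')\le3\varepsilon n. \tag{A.8}$$
Conditioning on $x'$ gives $H(x\mid y)\le3\varepsilon n$, so $H(y)\ge(1-4\varepsilon)n$. Also $H(y\pm y')\le3n/2$, because each coordinate has entropy at most $3/2$.

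*Step 1: $x$ is nearly linear in $y$.* Identify $\{\pm1\}$ with $\mathbb F_2$, and write $\oplus$ for addition there. The vector $y\oplus y'$ is a function of each of $y+y'$ and $y-y'$, and likewise for $x$. Hence
$$I(y+y';y-y'\mid y\oplus y')\le3n-3H(y)\le12\varepsilon n.$$
If $Z$ is a function of each of $R$ and $R'$, then $H(V\mid Z)\le H(V\mid R)+H(V\mid R')+I(R;R'\mid Z)$. With (A.8), this gives $H(x\oplus x'\mid y\oplus y')\le18\varepsilon n$.

Lemma 1 now applies to $(x,y)\in\mathbb F_2^{2n}$ with $\Delta\le19\varepsilon n$. The resulting subspace $\Gamma$ has dimension at most $n+C\varepsilon n$. Its projection on the $y$-coordinates has dimension at least $H(y)-C\varepsilon n$, so the kernel of that projection has dimension at most $C\varepsilon n$. Extending a linear section of the projection gives an $n\times n$ matrix $Q$ over $\mathbb F_2$ with
$$H(x\oplus Qy)\le C\varepsilon n,\qquad\text{and hence}\qquad\operatorname{rank}Q\ge n-C\varepsilon n.$$

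*Step 2: large submatrices of $Q$ have small rank.* Put $T=\{i:x_i=x_i'\}$ and $U=\{j:y_j\ne y_j'\}$. Then $\mathbb E|T|\ge n/2\ge\mathbb E|U|$.

The triple $(y+y',\,x+x',\,x\oplus Qy)$ has entropy at most $3n/2+C\varepsilon n$. It determines $T$, $U$, $x_T$ and the coordinates of $y$ outside $U$. It therefore determines $Q_{TU}y_U$. Given the triple, $(y,y')$ has at most $2^{|U|-\operatorname{rank}Q_{TU}}$ possible values. Since $H(y,y')\ge2n-8\varepsilon n$, we get $\mathbb E\operatorname{rank}Q_{TU}\le C\varepsilon n$.

Next, $H(U)\ge H(y)\ge(1-4\varepsilon)n$. The transportation inequality of Marton (1986) couples $U$ with a uniformly random subset $U^*$ so that $\mathbb E|U\triangle U^*|\le C\sqrt\varepsilon\,n$. Thus $\mathbb E\operatorname{rank}Q_{TU^*}\le C\lambda^3n$.

*Step 3: $Q$ is nearly a permutation.* We use the following fact. If a family of vectors of rank $d$ is sampled independently at rate $\tau$, the expected number of its members outside the span of the sample is at most $d/\tau$. This holds because at most $d$ sampled vectors lie outside the span of the other sampled vectors.

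Sample a set $R$ of rows of $Q$ at rate $\lambda^2$, and let $\mathcal K$ be their span. Apply the fact to the rows of $Q_{TU^*}$. It shows that
$$\mathbb E\,\#\{i:\text{some vector in }Q_i+\mathcal K\text{ vanishes on }U^*\}\ge n/2-C\lambda n. \tag{A.9}$$

Write $U^*=J\cup U'$, where $J$ and $U'$ are independent random sets. The set $J$ has rate $\lambda$, and each index avoids $U'$ with probability $\vartheta=1/(2-2\lambda)$. Let $J'$ be the set of columns whose restriction to $R$ is not spanned by the restrictions of the columns in $J$. The fact gives $\mathbb E|J'|\le\mathbb E|R|/\lambda=\lambda n$.

A vector of $\mathcal K$ that vanishes on $J$ also vanishes outside $J'$. So the vectors of $Q_i+\mathcal K$ that vanish on $J$, if there are any, have a common restriction $v_i$ to the complement of $J'$. Given $R$ and $J$, row $i$ is counted in (A.9) with probability at most $\vartheta^k$ if $v_i$ has weight $k$. It is never counted if $v_i$ is undefined.

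Let $n_0$ and $n_1$ be the numbers of $v_i$ of weight zero and one. The rows with $v_i=0$ lie in $\mathcal K+\mathbb F_2^{J'}$, so the rank bound on $Q$ gives $\mathbb En_0\le C\lambda n$. Since $\vartheta\le\frac12+\lambda$ and $\vartheta^2\le\frac13$,
$$n/2-C\lambda n\le(\tfrac12+\lambda)\mathbb En_1+\tfrac13(n-\mathbb En_1).$$
Hence some choice of $R$ and $J$ has $n-n_1+|R|+|J'|\le C\lambda n$.

For this choice, $Q$ differs by a matrix of rank at most $C\lambda n$ from a matrix with at most one non-zero entry in each row. The latter has rank at least $n-C\lambda n$. It therefore agrees with a permutation matrix $\Pi$ in all but $C\lambda n$ rows.

It follows that $H(x\oplus\Pi y)\le C\lambda n$. The most likely value of $x\oplus\Pi y$ defines a signed permutation $P$ such that $x=Py$ for at least $2^{n-C\lambda n}$ values of $x$. For these values, $(PM'-M)^{\mathsf T}x=-w$. ∎

Call a matrix $E$ with entries in $\{0,\pm1\}$ *compatible* if $X+2E$ is a sign matrix, and use the same term for submatrices. Compatibility fixes the entries of $X$ on the support of $E$. So for any fixed family $\mathcal E$ of at most $2^k$ matrices,
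$$\Pr(\text{some compatible }E\in\mathcal E\text{ has weight more than }2k)\le2^{-k}. \tag{A.10}$$

**Lemma 10.** *Fix $\varepsilon,\beta>0$. W.h.p. the following holds for all $I$ with $t=|I|\ge m^{1/3}$ and all $B$ with $|B|\ge\max(\beta m,t/L)$. Suppose that $X_{IB}$ is $\varepsilon$-separating and that $M'$ is a sign matrix with $\rho(X_{IB},M')\ge2^{-\varepsilon t}$. Then some $PM'$, with $P$ a signed permutation matrix, differs from $X_{IB}$ in at most $C\varepsilon^{1/6}t|B|$ entries.*

*Proof.* Take $P$ from Lemma 9. By Lemma 4 with $\gamma=\gamma'=1$, the compatible matrix $(PM'-X_{IB})/2$ lies in a fixed family of size at most $2^{C\varepsilon^{1/6}t|B|}$. Apply (A.10). For each $t$ there are at most $N^t2^m=2^{o(tm)}$ pairs $(I,B)$. ∎

### A.5 Proof of Theorem 2

A counterexample remains a counterexample when the same rows are appended to $X$ and $Y$. We may therefore take $N$ as in Section A.1.

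Call a sign matrix $Y$ with $Y^{\mathsf T}Y=G$ a *mate*. Replace it by a signed row permutation for which $E=(Y-X)/2$ has least weight. We must show that $E=0$. Each statement below holds w.h.p. for all mates simultaneously, and each $o(\cdot)$ term is deterministic.

*Step 1: $E$ has weight $o(Nm)$.* Fix a small $\varepsilon>0$, and let $B$ be the first $\lfloor(1-\varepsilon)m\rfloor$ columns. Given its Gram matrix, $X_B$ is uniform on its mates. Proposition 2, applied to $X_B$, shows that it has $2^{o(Nm)}$ mates.

A mate $M'$ of $X_B$ extends to a mate of $X$ only if $X_B^{\mathsf T}x_a\in M'^{\mathsf T}\{\pm1\}^N$ for every $a\notin B$. If $\rho(X_B,M')<2^{-\varepsilon N}$, this has conditional probability at most $2^{-\varepsilon^2Nm}$. Hence every mate of $X$ has $\rho(X_B,Y_B)\ge2^{-\varepsilon N}$.

By Lemma 5(a) and Markov's inequality, $X_B$ is $\varepsilon$-separating. Lemma 10 now bounds the weight of $E$ by $C\varepsilon^{1/6}Nm$, and $\varepsilon$ is arbitrary.

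*Step 2: a first-moment bound.* Let $\gamma_1$ be a small absolute power of $\frac12$, as required below. From now on put
$$\varepsilon=\sqrt{\gamma_1},\qquad\beta=\varepsilon/10,$$
and choose $\gamma'>0$ with $h(\gamma')\le\gamma_1^2$. Let $D$ be the set of columns of $E$ of weight at most $\gamma'N$. By Step 1, $|D|=m-o(m)$. Let $F$ be $E$ with the other columns replaced by zeros.

Split $[m]$ into fixed halves $B_1,B_2$, and put $s=\lceil\max\{\sigma(F_{B_1}),\sigma(F_{B_2})\}\rceil$. For $a,b\in D$, equality of the Gram matrices reads
$$\langle F_b,x_a\rangle=-\langle x_b,F_a\rangle-2\langle F_b,F_a\rangle.$$
Fix a pair $(D,F)$ and condition on the columns of $X$ in the half that attains the maximum. At least $m/3$ columns of $D$ lie in the other half. Each independently satisfies its equations with the first half with probability at most $2^{-(s-1)}$. Therefore
$$\Pr\big((D,F)\text{ arises from a mate}\big)\le2^{-(s-1)m/3}. \tag{A.11}$$
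By Step 1 only $2^{o(Nm)}$ pairs need be considered, so $s=o(N)$.

*Step 3: $s<m^{1/3}$.* Suppose that $s\ge m^{1/3}$. We shall place $(D,F)$ in a fixed family of at most $2^{sm/4}$ pairs, which (A.11) excludes. The exceptional probabilities that depend on $s$ are $2^{-\Omega(sm)}$, so they can be summed over $s$.

(a) *Few rows are heavy.* For each power of two $\gamma\in[\gamma_1,1]$, replace the rows of $F$ of weight more than $\gamma m$ by zeros. Apply Lemma 4 to each half of the result, padded with zero columns so that $\ell=m$. Since $N/L\le m$, the result lies in a fixed family of size at most $2^{Ch(\gamma)sm}$. By (A.10), its weight is at most $Ch(\gamma)sm$.

Thus at most $Cs\log(6/\gamma)$ rows of $F$ have weight in $(\gamma m/2,\gamma m]$. Summing over $\gamma$, the rows of weight more than $\gamma_1m$ lie in a set $I$ of size
$$t=\lceil C\log^2(6/\gamma_1)\rceil s=o(N).$$
Let $F'$ be $F$ with the rows in $I$ replaced by zeros. Again by Lemma 4, $F'$ lies in a fixed family of size at most $2^{Ch(\gamma_1)sm}$.

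(b) *For every $B\subset D$ with $|B|\le\beta m$, we have $\rho(X_{IB},Y_{IB})\ge2^{-\varepsilon t}$.* For small $\gamma_1$, the number of choices of $(I,D,B,F',Y_{IB})$ is at most
$$N^t\,4^m\,2^{Ch(\gamma_1)tm}\,2^{\beta tm}\le2^{\varepsilon tm/4}.$$
Fix one choice. Condition on $X_{IB}$ and on the rows of $X$ outside $I$. Each $a\in D\setminus B$ must satisfy
$$X_{IB}^{\mathsf T}X_{Ia}-w_a\in Y_{IB}^{\mathsf T}\{\pm1\}^t,$$
where $w_a$ is determined by $F'$ and the rows outside $I$. There are at least $m/2$ such columns. If $\rho(X_{IB},Y_{IB})<2^{-\varepsilon t}$, they all comply with probability at most $2^{-\varepsilon tm/2}$. A union bound proves the claim.

(c) *The rows in $I$ have small total weight.* Lemma 5(b) survives a union bound over the $2^{o(m)}$ possible sets $D$. By Markov's inequality, at least half of all sets $B_0$ of $\lfloor\beta m\rfloor$ columns therefore make $X_{I,B_0\cap D}$ $\varepsilon$-separating for every possible $I$ and $D$.

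Consider the $2N^2$ normalised Hamming distances between a row of $X$ and a row of $Y$ or $-Y$. By Hoeffding's inequality, all but a fraction $o(1)$ of the sets $B_0$ reproduce every one of them to within $\varepsilon$. Choose $B_0$ with both properties, and put $B=B_0\cap D$.

By (b) and Lemma 10, some signed permutation of the rows of $Y$ in $I$ differs from $X$ in at most $C\varepsilon^{1/6}t|B|$ entries of $I\times B$. By the choice of $B_0$, it differs in at most $C\varepsilon^{1/6}tm$ entries of $I\times[m]$. Since $E$ has least weight, its rows in $I$ have total weight at most $C\varepsilon^{1/6}tm$.

(d) *Counting.* By (a) and (c), the pair $(D,F)$ lies in a fixed family whose size has logarithm at most
$$m+t\log N+Ch(\gamma_1)sm+h(C\gamma_1^{1/12})\,tm.$$
Now $h(C\gamma_1^{1/12})\log^2(6/\gamma_1)\to0$ as $\gamma_1\to0$. For small $\gamma_1$ the bound is therefore at most $sm/4$, as required.

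*Step 4: few rows and columns cover $F$.* By Step 3, $\operatorname{rank}F\le r=\lceil2m^{1/3}\rceil$. Put $n=\lceil m^{3/4}\rceil$. Suppose that $F$ has $n$ non-zero entries in distinct rows and columns. They form the diagonal of an $n\times n$ submatrix.

Join two indices if either of the corresponding off-diagonal entries is non-zero. An independent set gives a non-singular diagonal submatrix, so it has at most $r$ elements. By Turán's theorem, the submatrix has weight at least $n^2/(2r)$, which is of order $m^{7/6}$.

A matrix of rank at most $r$ is determined by $r$ suitable rows and $r$ suitable columns. Including their positions, there are therefore $2^{O(rn)}=2^{O(m^{13/12})}$ possible submatrices. So (A.10) excludes this case.

By König's theorem, fewer than $n$ rows and columns cover the support of $F$. Hence there are a set $I$ of at most $n$ rows and a set $D'$ of $m-o(m)$ columns such that $Y_{D'}$ and $X_{D'}$ agree outside $I$. Then $Y_{ID'}$ and $X_{ID'}$ have the same Gram matrix, and thus the same row space.

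*Step 5: conclusion.* We follow Odlyzko (1988). There are $2^{o(m)}$ pairs $(I,D')$. A given row of $X_{ID'}$ lies in the span of the others with probability at most $2^{n-|D'|}$. So the rows of $X_{ID'}$ are independent.

Suppose that a combination of $k\ge2$ of these rows, with non-zero coefficients, is a sign vector. The coefficients are determined by its signs on $k$ columns where those rows are independent. The rows, columns and signs can be chosen in $2^{o(m)}$ ways. Given those columns, each other column yields a value in $\{\pm1\}$ with probability at most $3/4$. So no such combination exists.

Every row of $Y_{ID'}$ is therefore a row of $X_{ID'}$, up to sign. As the row spaces agree, the two matrices differ by a signed permutation. After applying it to $Y$, we have $Y_{D'}=X_{D'}$. For each other column, the Gram equations give $X_{D'}^{\mathsf T}(y_a-x_a)=0$. Lemma 5(a), with $z_0=0$ and a union bound over $D'$, gives $y_a=x_a$. ∎

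### A.6 Proofs of the remaining statements

**Proof of Theorem 1.** (a) By Lemma 5(a), w.h.p. $X^{\mathsf T}z\neq0$ for every non-zero $z\in\{0,\pm1\}^N$. This property passes to smaller $N$. List any table in the fibre as a sign matrix $Y$. Theorem 2 gives $Y=PX$. Equality of the column sums gives $X^{\mathsf T}(P^{\mathsf T}\mathbf 1-\mathbf 1)=0$. Hence $P$ is a permutation matrix, and the two tables coincide.

(b) Let $T$ be the sufficient statistic, and let $Z$ be minus the logarithm of the probability of its observed value. Exactly $2^{Nm-Z}$ matrices have that value. Each table corresponds to between $1$ and $N!$ of them, so
$$\log|\mathcal F(\mathbf y)|=Nm-Z+O(N\log N).$$

Append a column of ones to $X$ and multiply each row by an independent random sign. The result is a uniform sign matrix whose Gram matrix is equivalent to $T$. By Lemma 8, $Z=H(T)+o(Nm)$ in probability.

Each of the $m(m+1)/2$ non-constant entries of $T$ has entropy $\frac12\log N+O(1)$. So $H(T)\le(\frac14+o(1))m^2\log m$. On the other hand, $T$ is a sum of independent terms, so $H(T)$ is non-decreasing in $N$. Proposition 2 then gives $H(T)\ge(u/4-o(1))m^2\log m$ for every $u<1$. This proves the limit. The last assertion follows because adding observations cannot reduce the size of the fibre. ∎

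**Proof of Corollary 1.** Let $X$ record the $m$ fair variables. By Theorem 1(a), the records of a competing table can be ordered so that they agree with $X$ on these variables. Let $z,z'\in\{0,1\}^N$ indicate one level of another variable in the two tables. The two-way margins give $X^{\mathsf T}z=X^{\mathsf T}z'$, so $z=z'$ by Lemma 5(a). ∎

**Proof of Corollary 2.** For fixed $N$, the sufficient statistic of a hierarchical model is complete. A similar test therefore rejects with conditional probability $\alpha$ on every fibre. In particular, it rejects a table that is alone in its fibre with probability $\alpha$. By Corollary 1, the observed table is w.h.p. of this kind. ∎

**Proof of Proposition 1.** Let $R$ be the empirical second-moment matrix of the vectors $(1,\xi_i)$. Since $N/m\to\infty$, $R$ converges in probability to the identity in operator norm (Vershynin, 2018, Theorem 4.6.1). By Hoeffding's inequality, its off-diagonal entries are w.h.p. $O(\sqrt{\log m/m})$.

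Put $R'_{ab}=\sin(\pi R_{ab}/2)$. This matrix has unit diagonal. Its off-diagonal part differs from $\pi/2$ times that of $R$ by a matrix whose absolute row sums are $O(m(\log m/m)^{3/2})=o(1)$. So $R'$ is w.h.p. positive definite.

Let $(g_0,\dots,g_m)$ be centred Gaussian with covariance $R'$. The vector $(\operatorname{sign}(g_0g_a))_{a=1}^m$ has full support. By the arcsine formula, its first and second moments are those given by $R$. Multiplying its law by $N$ gives a strictly positive table with the observed margins. ∎
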